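# The complexity of extending low-order conditional independences by a single statement

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independences of order at most $k$ of an unknown DAG determine a CPDAG from which every independence they imply can be read off. This paper deals with the dependences they imply. For every fixed $k\ge 2$, it is NP-complete to decide whether one further independence of unrestricted order holds in some faithful DAG. Even if this independence is known to be true, it is NP-hard to find the edges which remain possible. The bound on $k$ is sharp: for $k\le 1$ we decide the question for one statement in polynomial time, while it is NP-complete for two. For every fixed $k$, a statement of order $\ell$ can be handled in time $2^\ell\,\ell!\,n^{O(1)}$ on $n$ nodes. For $k\ge2$, the Exponential Time Hypothesis rules out time $2^{o(\ell)}n^{O(1)}$.

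## 1 Introduction

Constraint-based algorithms learn a causal structure, modeled as a directed acyclic graph (DAG), from conditional independences (CIs). A CI test becomes less reliable as its *order*, the size of the conditioning set, grows. It is therefore desirable to deduce the outcomes of high-order tests from those of low-order tests.

Wienöbst [16] showed how to do this for independences. From the set of all CIs of order at most $k$, his algorithm computes the *representation*, the smallest partially directed graph containing every DAG faithful to this set. The representation is a CPDAG, and an independence of any order holds in all faithful DAGs iff it holds in a consistent extension of this CPDAG. His notion of incompatible nodes uses such implied independences to speed up the PC algorithm.

Two improvements suggest themselves. The first is to deduce dependences as well, so that every test with a predetermined outcome can be skipped. The second is to keep the representation minimal when an independence of higher order becomes known. Both lead to the following problem.

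> **Extension($k$).** Given the complete set of CIs of order at most $k$ of some DAG and one statement $(a\perp b\mid Z)$ of arbitrary order, does the statement hold in some faithful DAG?

The answer is negative exactly when the dependence of $a$ and $b$ given $Z$ is implied. The representation describes the edge maximal faithful DAGs, whereas this question concerns their subgraphs.

### 1.1 Main results

Throughout, $k$ is fixed and $n$ is the number of nodes.

Our main result is that Extension($k$) is NP-complete for every $k\ge2$ (Theorem 4.1). Implied independences can thus be recognized in polynomial time, but recognizing implied dependences is coNP-complete. For $k\ge 2$ it is also NP-hard to update the representation by one true independence (Corollary 4.1). Moreover, no structure of polynomial size supports polynomial-time queries for the implied dependences unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Corollary 4.2).

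We then show where this lower bound ends. For $k\le1$ and every set $Z$, one faithful DAG has all the independences given $Z$ that any faithful DAG has. It can be computed in polynomial time, which solves Extension($k$) (Theorem 6.1). With two additional independences, the problem is NP-complete for $k=0$ and $k=1$ as well (Theorem 6.2).

Finally, hardness requires a statement of high order. For every $k$, Extension($k$) can be solved in time $2^\ell\,\ell!\,n^{O(1)}$, where $\ell=|Z|$ (Theorem 7.1). For $k\ge 2$, the exponent is optimal up to a factor $O(\log\ell)$ under the Exponential Time Hypothesis (ETH).

### 1.2 Structure of the paper

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 proves the lower bound. Section 5 develops the tools for the algorithms, which follow in Sections 6 and 7. Section 8 discusses what remains open.

## 2 Preliminaries

### 2.1 Graphical background

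We write $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, ancestors and descendants. Every node is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members, and $D[W]$ is the subgraph induced by $W$.

For $x,y\notin T$ we write $x\sim_T y$ if $x$ and $y$ are d-connected given $T$, with the convention $x\sim_T x$. Besides the usual definition by paths, we use two standard criteria.

- We have $x\sim_T y$ iff an *open walk* joins $x$ and $y$. This is a walk, possibly repeating nodes, on which every collider is in $T$ and every non-collider is outside $T$ [12].
- We have $x\sim_T y$ iff a path avoiding $T$ joins $x$ and $y$ in the *moral graph* of $D[\mathrm{An}(T\cup\{x,y\})]$ [8]. The moral graph joins nodes which are adjacent or have a common child.

The following consequences are well known.

**Lemma 2.1.** *Let $u,w,x\notin T$.*

1. *If $u\sim_T x$ and $x\to w$, then $u\sim_T w$.*
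2. *If $u\sim_T x$, $x\sim_T w$ and $x\in\mathrm{An}(T\cup\{w\})$, then $u\sim_T w$.*

*Let $v\notin T\cup\{u,w\}$ be a sink. Deleting $v$ does not affect statements which do not mention it, and:*

3. *$u\sim_T v$ iff $u\sim_T p$ for some $p\in\mathrm{Pa}(v)\setminus T$.*
4. *$u\sim_{T\cup\{v\}}w$ iff $u\sim_T w$ or both $u\sim_T v$ and $w\sim_T v$.*

*Proof.* For part 1, append the edge to an open walk. Part 2 follows from part 1 if a directed path from $x$ to $w$ avoids $T$. Otherwise $x\in\mathrm{An}(T)$, and we concatenate the two walks. If this makes $x$ a collider, we insert a detour along a shortest directed path from $x$ to $T$ and back. Parts 3 and 4 follow by cutting and joining walks at $v$, which can be an inner node only as a collider. □

Let $A\supseteq Z\cup\{a,b\}$ be ancestral. A red-blue coloring of $A$ is *separating* if $a$ is red, $b$ is blue, and every edge $x\to y$ of $D[A]$ with $x\notin Z$ joins nodes of equal color.

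**Lemma 2.2.** *If a separating coloring exists, then $(a\perp b\mid Z)_D$. Conversely, if $(a\perp b\mid Z)_D$, then $\mathrm{An}(Z\cup\{a,b\})$ has a separating coloring.*

*Proof.* Under a separating coloring, every moral edge between nodes of $A\setminus Z$ joins equal colors. For the converse, delete $Z$ from the moral graph. Color the component of $a$ red and the other components blue. The parents outside $Z$ of a node $z\in Z$ have a common color, which we give to $z$. If there are none, color $z$ arbitrarily. □

The *chain components* of a CPDAG are the connected components of its undirected part. An *AMO* of an undirected graph is an acyclic orientation without v-structures.

**Theorem 2.1** ([1, 5])**.** *The chain components of a CPDAG are induced chordal subgraphs, and all nodes of a component have the same parents. The consistent extensions arise by choosing an AMO of each component independently.*

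*Let $K$ be connected and chordal. An AMO of $K$ has exactly one source, and its d-separations are the separations of $K$. Every node $z$ is the source of some AMO. The AMOs with source $z$ consist of a fixed set of directed edges and arbitrary AMOs of certain disjoint, connected, induced subgraphs of $K-z$. These edges and subgraphs can be computed in polynomial time.*

An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$.

**Theorem 2.2** ([3])**.** *Reversing a covered edge yields a Markov equivalent DAG. Any two Markov equivalent DAGs are joined by a sequence of such reversals in which exactly the edges on which they differ are reversed, each once.*

### 2.2 Definitions for sets of independences

Let $\mathcal I$ be an explicitly listed set of statements $(x\perp y\mid T)$ over $V$ with $|T|\le k$. A DAG is *faithful* if its d-separations of order at most $k$ are exactly those in $\mathcal I$. We always assume that such a DAG exists. A DAG with node set $W\subseteq V$ is *faithful on $W$* if the same holds for the statements which mention only nodes of $W$.

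**Theorem 2.3** ([16, Algorithm 5 and Corollary 6.1], see also [17])**.** *From $\mathcal I$ one can compute in polynomial time a CPDAG $G$ whose consistent extensions are exactly the edge maximal faithful DAGs.*

From now on, *extension* means consistent extension of $G$. Every faithful DAG is a subgraph of an extension.

For DAGs on the same node set $W$ we write $D'\le_Z D$ if every dependence given $Z\cap W$ in $D'$ also holds in $D$.

**Lemma 2.3.** *Let $W$ be ancestral in $D$, and let $D'$ arise by replacing $D[W]$ with another DAG on $W$. If $D'[W]$ and $D[W]$ have the same CIs of order at most $k$, then so do $D'$ and $D$. If $D'[W]\le_Z D[W]$, then $D'\le_Z D$.*

*Proof.* Add the nodes outside $W$ in topological order. Each is a sink when added and has the same parents in both DAGs. Parts 3 and 4 of Lemma 2.1 express the new dependences given a set $T$ as monotone functions of the old dependences given the old part of $T$. Both claims follow by induction. □

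As an example, take $k=1$, $V=\{a,b,c,d\}$ and $\mathcal I=\{(c\perp d\mid a)\}$, which has six faithful DAGs [16, Figure 1]. All contain $c\to b\leftarrow d$, so the dependence of $c$ and $d$ given $\{a,b\}$ is implied. The statement $(a\perp b\mid \{c,d\})$ holds in exactly three of them.

## 3 Previous work

### 3.1 Order-bounded sets of independences

Pearl and Wermuth [9] and Textor et al. [13] studied marginal independences. The latter describe all faithful DAGs for $k=0$ in terms of their sources. The case $k=0$ of Theorem 6.1 is close to this description, and we use the same viewpoint in Section 6.3. Wienöbst [16] and Wienöbst and Liśkiewicz [17] constructed the representation for all $k$. Kocaoglu [7] characterized when two DAGs agree up to order $k$. These results do not decide which dependences of higher order hold in all faithful DAGs.

### 3.2 Implied dependences

Bouckaert [2] gave graphical criteria for dependences which follow from the graphoid axioms. Peña [10] gave one for covariance graphs, that is, for marginal information. It is complete relative to the graphoid axioms with weak transitivity and composition, and it does not assume an underlying DAG. Faller and Janzing [4] call a statement *graphical-model-redundant* if it holds in every graph which agrees with the earlier tests. In their terms, we determine the complexity of this notion for DAGs when the earlier tests are all those of order at most $k$.

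### 3.3 Existence of a causal explanation

Verma and Pearl [14] gave an algorithm which decides whether a complete list of CIs comes from a DAG. They also showed that recognizing moral graphs is NP-complete [15], which is the closest hardness result known to us. It prescribes $\binom n2$ statements of order $n-2$ and none of low order. In our setting, the input differs from a tractable one by a single statement.

## 4 Extending sets of order at least two

In this section $k\ge2$.

### 4.1 Motivation and definition of switches

We look for a DAG in which the low-order CIs demand one of several edges without revealing which. A large conditioning set should then tell the alternatives apart.

**Definition 4.1.** *A* switch *has the nodes $p$, $v$, $q_0,\dots,q_k$, $y_0,\dots,y_k$, $t_1,\dots,t_k$ and the edges*

$$p\to q_i\to y_i\quad(0\le i\le k),\qquad y_0\to t_j,\quad y_j\to t_j,\quad t_j\to v\quad(1\le j\le k).$$

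*In* position P *it also has the edge $p\to v$. In* position Y *it has the edge $y_0\to v$ instead.*

```
    +--> q1 --> y1 --> t1 ---+
    |                  ↑     |
p --+--> q0 --> y0 ----+     +--> v
    |                  ↓     |
    +--> q2 --> y2 --> t2 ---+
```

Figure 1: The edges common to both positions for $k=2$.

**Lemma 4.1.** *The two positions have the same CIs of order at most $k$.*

*Proof.* Since $v$ is a sink, by Lemma 2.1 it suffices to compare the statements $u\sim_T v$ with $|T|\le k$. Let $\Gamma$ be the moral graph of the switch without $v$, which does not depend on the position. All nodes are ancestors of $v$. Hence $u\sim_T v$ iff $u$ reaches a parent of $v$ in $\Gamma-T$.

The nodes $t_j$ are parents in both positions. Suppose $u$ reaches $p$. The $k+1$ paths $p,q_0,y_0$ and $p,q_j,y_j,t_j$ share only $p$. One of them avoids $T$, so $u$ reaches $y_0$ or some $t_j$. If $u$ reaches $y_0$, the $k+1$ paths $y_0,q_0,p$ and $y_0,t_j$ show in the same way that $u$ reaches $p$ or some $t_j$. □

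### 4.2 The reduction

Consider a set of *terminals* which includes $a$ and $b$. A red-blue coloring of the terminals *satisfies* a triple $(\alpha;\beta,\gamma)$ if $\alpha$ has the color of $\beta$ or of $\gamma$. We always require $a$ to be red and $b$ to be blue.

Let $\varphi$ be a 3-CNF formula with three distinct literals per clause. We use a terminal for every literal and a terminal $w$ for every clause. The *triples of $\varphi$* are

$$(b;x,\bar x)\ \text{ for each variable } x,\qquad (w;\lambda_1,\lambda_2),\ (a;w,\lambda_3)\ \text{ for each clause }\lambda_1\vee\lambda_2\vee\lambda_3 .$$

**Lemma 4.2.** *If $\varphi$ is satisfiable, some coloring satisfies its triples. Conversely, $\varphi$ is satisfiable if there is an equivalence relation on the terminals with $a\not\equiv b$ such that $\alpha\equiv\beta$ or $\alpha\equiv\gamma$ for every triple.*

*Proof.* Color the true literals red and the false ones blue, and color $w$ red iff $\lambda_1\vee\lambda_2$ is true. For the converse, every clause contains a literal equivalent to $a$. No two such literals are complementary, since $x$ or $\bar x$ is equivalent to $b$. □

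To *link* two nodes means to add a new sink, also called a link, with these two nodes as parents. The *network* of a set of triples consists of the terminals, which are sources, and a separate switch for each triple $(\alpha;\beta,\gamma)$. In this switch we link $v$ to $\alpha$, $p$ to $\beta$, and each $y_i$ to $\gamma$. We call $v$, $p$ and the $y_i$ its *ports*.

Each switch is ancestral. By Lemmas 4.1 and 2.3, all choices of positions give the same set $\mathcal I$ of CIs of order at most $k$. For a subset $\mathcal S$ of the triples, let $Z(\mathcal S)$ consist of the nodes $q_i$, the nodes $t_j$ and the links of the switches in $\mathcal S$.

### 4.3 Proof of correctness

**Lemma 4.3.** *Suppose a coloring satisfies $\mathcal S$. Put the switch of $(\alpha;\beta,\gamma)\in\mathcal S$ in position P if $\alpha$ and $\beta$ have equal colors, and in position Y otherwise. Then $(a\perp b\mid Z(\mathcal S))$ holds in the network.*

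*Proof.* The terminals together with the switches and links of $\mathcal S$ form an ancestral set. Color each port and each link like its terminal, each $q_i$ like $p$, and each $t_j$ like $y_0$. This coloring is separating, so Lemma 2.2 applies. □

The converse has to cover every faithful DAG, including those which are not networks.

**Lemma 4.4.** *Let $D'$ be faithful to $\mathcal I$, and let $\equiv$ denote dependence given $Z(\mathcal S)$ in $D'$. On the terminals and ports occurring in $\mathcal S$, this is an equivalence relation under which each port is equivalent to its terminal. Every $(\alpha;\beta,\gamma)\in\mathcal S$ satisfies $\alpha\equiv\beta$ or $\alpha\equiv\gamma$.*

*Proof.* We first bound the skeleton of $D'$. Consider two nonadjacent nodes of the network.

- If one is a link, its two parents separate them.
- If neither is a link and they are not in the same switch, they are marginally independent.
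- If they are in the same switch and neither is $v$, the at most two parents of the topologically later one separate them.
- The nodes $q_i$ and $v$ are separated by $\{p,y_i\}$, the neighbors of $q_i$ in the moral graph of the switch.

As $k\ge2$, none of these pairs is adjacent in $D'$. The only adjacencies that $D'$ can add to the network therefore join $v$ to another port of its switch.

Next, let $z$ be the link of $x$ and $y$. Its only possible neighbors in $D'$ are $x$ and $y$. There is a collider-free path from $z$ to $x$. It cannot pass through $y$, because $x$ and $y$ are marginally independent. So $z$ is adjacent to $x$, and by symmetry to $y$. The same independence forces $x\to z\leftarrow y$.

All nodes in question are thus ancestors of $Z(\mathcal S)$, and $\equiv$ is transitive on them by Lemma 2.1(2). Each port is equivalent to its terminal through their link.

Finally, consider a switch in $\mathcal S$ and let $T=\{t_1,\dots,t_k\}$. Position P shows that $p\sim_T v$ according to $\mathcal I$. Take a path in $D'$ which d-connects $v$ to $p$ given $T$. Its second node is not a link, since links are sinks outside $T$. If the second node is a port, then $v$ is equivalent to this port. If it is $t_j$, it must be a collider, so the path starts with $v\to t_j\leftarrow y_i$ for some $i\in\{0,j\}$. Since $t_j\in Z(\mathcal S)$, we get $v\equiv y_i$. In all cases $v\equiv p$ or $v\equiv y_i$ for some $i$. □

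**Theorem 4.1.** *For every fixed $k\ge2$, Extension($k$) is NP-complete, even if $\mathcal I$ comes from a DAG of in-degree at most $k+1$. Under ETH, it cannot be solved in time $2^{o(|Z|)}n^{O(1)}$.*

*Proof.* A faithful DAG with $(a\perp b\mid Z)$ is a certificate which can be checked with $O(n^{k+2})$ d-separation tests.

For hardness, let $\mathcal S$ be the set of triples of $\varphi$. Build its network, list $\mathcal I$, and set $Z=Z(\mathcal S)$. By Lemmas 4.2, 4.3 and 4.4, the instance is positive iff $\varphi$ is satisfiable.

A formula with $N$ variables and $m$ clauses gives $O(N+m)$ nodes. Under ETH, 3-SAT has no algorithm with running time $2^{o(N+m)}$ [6]. □

The bound on the in-degree cannot be lowered. A faithful DAG of in-degree at most $k$ is edge maximal, since parent sets separate all nonadjacent pairs. Covered reversals preserve the maximum in-degree. So in this case every faithful DAG has in-degree at most $k$ and is an extension, and one d-separation test solves the problem.

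### 4.4 Consequences for the representation

A learning algorithm with a correct oracle only encounters true statements. This does not remove the difficulty.

**Corollary 4.1.** *Fix $k\ge2$. Given a DAG $D$, one of its d-separations $(a\perp b\mid Z)$ and two nodes, it is NP-complete to decide whether the two nodes are adjacent in some DAG which satisfies this statement and agrees with $D$ up to order $k$. Hence computing the smallest partially directed graph containing all these DAGs is NP-hard.*

*Proof.* Membership in NP is as before. Add a new variable $x_0$ with the triple $(b;x_0,\bar x_0)$. Encode each clause of $\varphi$ by the triples $(w;\lambda_1,\lambda_2)$, $(w';w,\lambda_3)$ and $(a;w',x_0)$. Any assignment with $x_0$ true yields a satisfying coloring, and Lemma 4.3 provides $D$.

We ask about the ports $p$ and $v$ of the switch of $(b;x_0,\bar x_0)$. If $\varphi$ is satisfiable, some satisfying coloring makes $x_0$ blue, and Lemma 4.3 uses the edge $p\to v$. Conversely, if $p$ and $v$ are adjacent, Lemma 4.4 gives $x_0\equiv b\not\equiv a$. Then $a\equiv w'$ for every clause, and $\varphi$ is satisfiable as in Lemma 4.2. □

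One might also hope for a second graph, perhaps expensive to construct, from which the implied dependences can be read. A standard argument from knowledge compilation [11] applies to this.

**Corollary 4.2.** *Fix $k\ge2$. Suppose every set $\mathcal I$ has an encoding of polynomial length from which one polynomial-time algorithm answers Extension($k$) for all statements. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* For $N$ variables, build one network containing the triples of all variables and of all $O(N^3)$ possible clauses. A formula selects a subset $\mathcal S$, and it is satisfiable iff $(a\perp b\mid Z(\mathcal S))$ holds in some faithful DAG. The encoding of $\mathcal I$ depends only on $N$ and serves as advice. □

## 5 Faithful subgraphs of an extension

In this section $k\ge0$ is arbitrary.

### 5.1 Requirements and their properties

Fix an extension $H$ and a topological order of $H$. For a node $v$, let $W$ be the set of earlier nodes and let $M=\mathrm{Pa}_H(v)$.

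**Definition 5.1.** *Let $T\subseteq W$ with $|T|\le k$, and let $u\in W\setminus T$ with $u\sim_T v$. The set*

$$R(u,T)=\{p\in M\setminus T : u\sim_T p\}$$

*is called a* requirement *of $v$. All dependences here refer to $\mathcal I$.*

Requirements are nonempty by Lemma 2.1(3), and they can be listed in polynomial time.

**Lemma 5.1.** *A subgraph $D$ of $H$ is faithful iff, for every $v$, the set $\mathrm{Pa}_D(v)$ meets all requirements of $v$.*

*Proof.* Necessity is Lemma 2.1(3). For sufficiency, assume inductively that $D[W]$ is faithful on $W$. Every dependence $u\sim_T v$ prescribed by $\mathcal I$ holds in $D[W\cup\{v\}]$ by Lemma 2.1(3). Every prescribed independence holds because $D\subseteq H$. By Lemma 2.1(4), the statements which condition on $v$ then agree with those of $H[W\cup\{v\}]$ as well. □

**Lemma 5.2.** *Let $D\subseteq H$ be faithful.*

1. *If $x\in W$ is an ancestor of $v$ in $D$ and $x\sim_T v$ for all $T\subseteq W\setminus\{x\}$ with $|T|\le k$, then $x\in M$.*
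2. *If $m\in M\setminus\mathrm{An}_D(v)$, then $\mathrm{Pa}_D(m)\subseteq M$, and every requirement of $v$ containing $m$ meets $\mathrm{Pa}_D(m)$.*
3. *The earliest element of each requirement of $v$ lies in $\mathrm{An}_D(v)$.*

*Proof.* We work in $D[W\cup\{v\}]$, and $T$ ranges over subsets of $W$ of size at most $k$. A node $x\in W$ belongs to $M$ whenever

$$u\sim_T x\ \text{ implies }\ u\sim_T v\qquad\text{for all } T\not\ni x \text{ and } u\in W\setminus T. \tag{$*$}$$

Indeed, by Lemmas 2.1 and 2.3, adding $x\to v$ to $H$ then preserves faithfulness, and $H$ is edge maximal. Part 1 follows because Lemma 2.1(2) gives $(*)$.

For part 2, we first show that for every $T$ the node $m$ has a parent $q'\notin T$ with $q'\sim_T v$. Let $T'=T\setminus\mathrm{De}_D(m)$. As $m\in M$, there is an open walk from $m$ to $v$ given $T'$. If it followed an edge forwards into a node of $\mathrm{De}_D(m)$, it would have to continue forwards, since this set avoids $T'$. It would then never reach $v$. So the walk starts with $m\leftarrow q'$ and never returns to $\mathrm{De}_D(m)$. Its remainder is open given $T$.

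We now verify $(*)$ for $q\in\mathrm{Pa}_D(m)$. Let $u\sim_T q$. If $m\notin T$, then Lemma 2.1(1), applied in $D$ and then in $H$, gives $u\sim_T m$ and $u\sim_T v$. If $m\in T$, the walk $u\cdots q\to m\leftarrow q'\cdots v$ is open. Hence $q\in M$.

Next let $m\in R(u,T)$ and take an open walk from $u$ to $m$. If it ends with an edge $q\to m$, then $q\in R(u,T)$. Otherwise we can append $m\leftarrow q'$, so $q'\in R(u,T)$. This proves part 2. Part 3 follows since parents precede their children. □

### 5.2 Changing the extension

We say that $H_1$ *dominates* $H_2$ if every edge of $H_2$ from $Z$ to $V\setminus Z$ is also an edge of $H_1$.

**Lemma 5.3.** *Let the extension $H_1$ dominate the extension $H_2$. For every faithful $D_2\subseteq H_2$ there is a faithful $D_1\subseteq H_1$ with $D_1\le_Z D_2$.*

*Proof.* By Theorem 2.2 we may assume that $H_1$ arises from $H_2$ by reversing one covered edge $u\to v$. By domination, either $u\notin Z$ or $u,v\in Z$. If $D_2$ lacks this edge, take $D_1=D_2$. Otherwise let $U=\mathrm{An}_{H_2}(u)\cup\{v\}$, which is ancestral in both extensions. Choose a topological order of $H_2$ which lists $U$ first, so that $u$ and $v$ are the last two nodes of $U$.

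*Case 1: $u,v\in Z$.* Exchanging the names $u$ and $v$ maps $H_2[U]$ to $H_1[U]$, so it preserves the restriction of $\mathcal I$ to $U$. Apply it to $D_2[U]$. The result is a subgraph of $H_1[U]$, is faithful on $U$, and has the same dependences given $Z\cap U$. Lemma 2.3 yields $D_1$.

*Case 2: $u\notin Z$.* Let $P=\mathrm{Pa}_{D_2}(u)$, and obtain $D'$ from $D_2$ by giving $v$ the parents $P\cup\{u\}$. We check that these meet every requirement $R(w,T)$ of $v$. Pick $m\in R(w,T)$, so that $m=u$ or $m\to u$ in $H_2$.

- If $u\notin T$, then $w\sim_T u$, so $u\in R(w,T)$.
- If $u\in T$, put $T'=T\setminus\{u\}$ and work on $U\setminus\{v\}$, where $u$ is a sink. Lemma 2.1(4) gives $w\sim_{T'}m$ or $w\sim_{T'}u$, and the former implies the latter. Lemma 2.1(3) in $D_2$ gives $w\sim_{T'}p$ for some $p\in P\setminus T'$. By Lemma 2.1(4), $p\in R(w,T)$.

Thus $D'$ is faithful. Given $Z\cap (U\setminus\{v\})$, every node dependent on a member of $P\setminus Z$ is dependent on $u$, which is already a parent of $v$ in $D_2$. So $D'\le_Z D_2$ by Lemmas 2.1 and 2.3. The edge $u\to v$ is covered in $D'$, and reversing it gives $D_1$. □

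## 6 Extending sets of order at most one

In this section $k\le1$.

### 6.1 Introduction of Algorithm 1

A *block* is a maximal connected subgraph without a cut node of its own. In a *block graph* all blocks are complete.

**Lemma 6.1.** *If a chain component $K$ of $G$ is not complete, then $k=1$ and $K$ is a block graph without parents.*

*Proof.* Let $x,y\in K$ be any nonadjacent nodes with a common neighbor in $K$. Such a pair exists. Choose an extension in which $x$ is the source of $K$, and hence an ancestor of $y$. By Lemma 5.2(1), some set of size at most $k$ separates $x$ and $y$. It must contain their common neighbors in $K$ and all parents of $K$. So $k=1$, there are no parents, and the common neighbor is unique. A chordal graph in which nonadjacent nodes never have two common neighbors is a block graph. □

> **Algorithm 1:** Finding the faithful DAG with the fewest dependences given $Z$
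>
> **input:** set $\mathcal I$ with $k\le1$, set $Z$
> **output:** faithful DAG $D_Z$
>
> 1. Compute $G$.
> 2. In each chain component, root the tree of blocks and visit the blocks from the top down. List the nodes of each block which are not yet listed, those in $Z$ first. Orient the component along this list.
> 3. Call the resulting extension $H$ and fix a topological order.
> 4. Give each node $v$ the parents $\mathrm{Pa}_H(v)\cap Z$, together with the earliest element of each requirement of $v$ that is disjoint from $Z$.

In step 2 the earlier neighbors of each node lie in one block, so the orientation is an AMO. The output is faithful by Lemma 5.1.

### 6.2 Proof of correctness

We first compare $D_Z$ with the subgraphs of the same extension.

**Lemma 6.2.** *Every faithful $D\subseteq H$ satisfies $D_Z\le_Z D$.*

*Proof.* Let $v$, $W$ and $M$ be as in Section 5.1, and put $Z'=Z\cap W$. Let $p$ be the earliest element of a requirement $R(u,T)$ disjoint from $Z$. By Lemma 5.2(3), $p$ lies in $A=\mathrm{An}_D(v)$. We claim that $p\sim_{Z'}v$ in $D$. Let $\Gamma$ be the moral graph of $D[A]$.

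First, every node $x\ne v$ on a path between $p$ and $v$ in $D[A]$ belongs to $M$. Otherwise, by Lemma 5.2(1), a set $S$ with $|S|\le k\le 1$ d-separates $x$ from $v$. Then $S$ separates them in $\Gamma$, so $S=\{s\}$ for a node $s$ between $x$ and $v$ on the path. The part from $p$ to $x$ avoids $s$. Hence $s$ also separates $p$ from $v$ in $\Gamma$. As $p,s\in A$, this means $(p\perp v\mid S)_D$, which contradicts $p\in M$.

Second, we choose a path in $D[A]$ from $p$ to $v$ whose nodes outside $T$ all depend on $u$ given $T$. If a directed path avoids $T$, it has this property by Lemma 2.1(1). Otherwise $T=\{t\}$ with $p\in\mathrm{An}_D(t)$ and $t\in A$. Since $p\in M$, some path d-connects $p$ and $v$ given $T$. It lies in $\mathrm{An}_D(\{p,v,t\})=A$. Each node $x\ne t$ on it satisfies $p\sim_T x$, and hence $u\sim_T x$ by Lemma 2.1(2).

All nodes of the chosen path outside $T\cup\{v\}$ therefore belong to $R(u,T)$ and are not in $Z$. A node of $T$ can occur only as a collider, which we bypass by a moral edge. We obtain a path in $\Gamma$ avoiding $Z'$, and the claim follows.

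Now assume inductively that $D_Z[W]\le_Z D[W]$. Let $w\in W$ satisfy $w\sim_{Z'}v$ in $D_Z$. Then $w\sim_{Z'}p$ in $D_Z$ for a parent $p\notin Z$ of $v$, and by induction also in $D$. The claim, the fact that $p\in\mathrm{An}_D(v)$, and Lemma 2.1(2) give $w\sim_{Z'}v$ in $D$. This completes the induction step, using Lemma 2.1(4) if $v\in Z$. □

**Theorem 6.1.** *For $k\le1$, Algorithm 1 computes in polynomial time a faithful DAG $D_Z$ with $D_Z\le_Z D$ for every faithful DAG $D$. In particular, $(a\perp b\mid Z)$ holds in some faithful DAG iff it holds in $D_Z$.*

*Proof.* The running time is clear. Let $D$ be a faithful subgraph of an extension $H_2$. Consider a chain component $K$ which is not complete. By Lemma 6.1 we have $k=1$, and $K$ is ancestral in every extension.

Define $K'\subseteq K$ as follows. In each block with at least two nodes of $Z$, keep only the edges incident with the first two such nodes in the list of step 2. Leave the other blocks unchanged. Each block remains a single edge or 2-connected, so $K'$ and $K$ have the same separations of order at most one. In $K'$, the earlier neighbors of each node are still pairwise adjacent. The list therefore gives an AMO $O\subseteq H[K]$ of $K'$, which is faithful on $K$.

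We show $O\le_Z D[K]$. Let $x_0,\dots,x_r$ be a shortest path between two nodes in $K'-Z$. Each edge $x_ix_{i+1}$ lies in a block $B_i$ with at most one node of $Z$, and these blocks are distinct. Since $x_i$ and $x_{i+1}$ are adjacent in $G$, some path d-connects them in $D[K]$ given $Z\cap B_i$. This path stays in $B_i$, so it also d-connects them given $Z\cap K$. Concatenate these paths. At a junction $x_i$ the two neighbors lie in different blocks and are nonadjacent in $K$. As $H_2[K]$ has no v-structure, $x_i$ is not a collider. Hence $x_0\sim_{Z\cap K}x_r$ in $D[K]$.

For every such $K$, replace $D[K]$ by $O$ and $H_2[K]$ by $H[K]$. By Lemma 2.3 we obtain a faithful $D'\le_Z D$, contained in an extension which differs from $H$ only in complete components. There $H$ lists $Z$ first, so $H$ dominates this extension. Lemmas 5.3 and 6.2 give $D_Z\le_Z D'$. □

### 6.3 Two additional statements

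The DAG $D_Z$ depends on $Z$, and the choices for two sets can conflict.

**Theorem 6.2.** *For $k=0$ and for $k=1$, it is NP-complete to decide whether some faithful DAG satisfies two given statements $(a\perp b\mid Z_1)$ and $(a\perp b\mid Z_2)$.*

*Proof.* Membership in NP is as before. We begin with $k=0$.

*Construction.* Take the triples of $\varphi$, and add $(\alpha;a,b)$ and $(\alpha;b,a)$ for every terminal $\alpha\ne a,b$. Every coloring satisfies the added triples. For each triple $(\alpha;\beta,\gamma)$, create sources $r,s,e_1,e_2$ and nodes $x_1,x_2,v$ with edges $s\to x_i\leftarrow e_i$. The parents of $v$ are $\{r,x_2,e_1\}$ in position 1 and $\{r,x_1,e_2\}$ in position 2. Link $r$ to $\alpha$, and link $s$ to $\beta$ and to $\gamma$.

For every triple, the set $Z_i$ contains $e_1,e_2,x_i,v$ and the link to $\alpha$. In addition, $Z_1$ contains the link to $\beta$, and $Z_2$ contains the link to $\gamma$.

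Let $S(x)$ be the set of sources which are ancestors of $x$. It does not depend on the positions. Two nodes are marginally dependent iff their sets intersect, so all positions give the same $\mathcal I$.

*From a coloring to a DAG.* Given a satisfying coloring, use position 1 if $\alpha$ and $\beta$ have equal colors, and position 2 otherwise. For $Z_1$, color $r,v$ like $\alpha$, color $s,x_1,x_2,e_1,e_2$ like $\beta$, and color the links in $Z_1$ like their parents. This is a separating coloring. The argument for $Z_2$ is symmetric.

*From a DAG to a coloring.* Let $D'$ be faithful and satisfy both statements. A source $\sigma$ of the construction has no parent $x$ in $D'$. Indeed, $x$ would depend on $\sigma$ and thus not be a source of the construction. Then $S(x)$ would contain a second source, which would depend on $\sigma$ by Lemma 2.1(1).

Hence $\sigma\in S(x)$ iff $\sigma\in\mathrm{An}_{D'}(x)$, and every edge $x\to y$ of $D'$ satisfies $S(x)\subseteq S(y)$. Comparing these sets shows that $D'$ contains both edges into every link, the edge $r\to v$, and one of the paths $s\to v$, $s\to x_1\to v$ and $s\to x_2\to v$.

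Write $\equiv_i$ for dependence given $Z_i$ in $D'$. It is transitive on the parents of links in $Z_i$, which include all terminals and all nodes $r$ and $s$. The paths above give $r\equiv_1 s$ or $r\equiv_2 s$. So every triple satisfies

$$\alpha\equiv_1\beta\quad\text{or}\quad\alpha\equiv_2\gamma.$$

Apply this to the added triples and recall that $a\not\equiv_i b$. If $\alpha\equiv_1a$, then $\alpha\not\equiv_1b$, so $\alpha\equiv_2a$. Otherwise $\alpha\equiv_2b$, so $\alpha\not\equiv_2a$ and $\alpha\equiv_1b$. The two relations thus coincide on the terminals, and $\varphi$ is satisfiable by Lemma 4.2.

*The case $k=1$.* Add a node $h$ as a parent of all other nodes and put it into $Z_1$ and $Z_2$. The CIs of order at most one are now the former marginal independences, conditioned on $h$. The construction of a DAG from a coloring works as before.

Conversely, let $D'$ be faithful and satisfy both statements. By Lemma 2.1(2), no node $x$ with $|S(x)|\ge2$ is an ancestor of $h$. So all proper ancestors of $h$ are former sources. Any two proper ancestors of $h$ are dependent given $h$, so there is at most one. No node of $\mathrm{An}_{D'}(h)$ can therefore be a collider on a path. It follows that d-connection given $T\cup\{h\}$ in $D'$ is d-connection given $T$ in $D'-h$. The argument for $k=0$ now applies to $D'-h$. □

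## 7 Statements of small order

We return to arbitrary fixed $k$ and write $\ell=|Z|$.

### 7.1 Introduction of Algorithm 2

The algorithm searches for a separating coloring. It relies on two facts: few extensions need to be considered, and the colors of $Z$ determine all other colors.

**Lemma 7.1.** *In time $\ell!\,n^{O(1)}$ one can list at most $\ell!$ extensions such that every extension is dominated by one of them.*

*Proof.* By Theorem 2.1, it suffices to find at most $j!$ such AMOs for a connected chordal graph $K$ with $j$ nodes in $Z$. For $j=0$, any AMO will do.

For $j>0$, take an AMO and a topological order, and let $z$ be the first node of $Z$ in it. The prefix ending with $z$ induces a connected chordal graph and has no edge directed out of a node of $Z$. Reorienting this prefix as an AMO with source $z$ gives a dominating AMO of $K$ with source $z$.

We may therefore try the $j$ sources in $Z$ and recurse into the subgraphs of Theorem 2.1. If these contain $j_1,j_2,\dots$ nodes of $Z$, each source yields at most $\prod_i j_i!\le(j-1)!$ orientations. □

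For an extension $H$ with a topological order, let $H^*$ be the subgraph in which each $v$ has the parents $\mathrm{Pa}_H(v)\cap Z$ and the earliest element of *every* requirement of $v$. It is faithful by Lemma 5.1.

> **Algorithm 2:** Deciding Extension($k$)
>
> **input:** set $\mathcal I$, statement $(a\perp b\mid Z)$
> **output:** whether the statement holds in some faithful DAG
>
> For each extension $H$ from Lemma 7.1 and each red-blue coloring of $Z$:
>
> 1. Let $A=\mathrm{An}_{H^*}(Z\cup\{a,b\})$. Color $a$ red and $b$ blue.
> 2. Color each remaining node of $A$ like its earliest $H^*$-descendant in $Z\cup\{a,b\}$.
> 3. In a copy of $H$, delete each edge $x\to y$ with $y\in A$, unless $x\in Z$ or $x$ is a node of $A$ with the color of $y$.
> 4. If the resulting DAG is faithful, answer yes.
>
> If no iteration succeeds, answer no.

### 7.2 Proof of correctness

**Lemma 7.2.** *For every faithful $D\subseteq H$ there is a faithful $D'\subseteq H$ with $D'\le_Z D$ which has the same ancestor relation as $H^*$.*

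*Proof.* We modify the parent sets in topological order. Suppose the ancestor relations already agree on the nodes before $v$. First add $\mathrm{Pa}_H(v)\cap Z$ to the parents of $v$. By Lemmas 2.1 and 2.3, this changes no dependence given $Z$.

Suppose $v$ has a parent $m\notin\mathrm{An}_{H^*}(v)$. Then $m\notin Z$. Apply Lemma 5.2(2) to the faithful DAG obtained from the current one by giving $v$ its parents in $H^*$. It shows that we can replace $m$ by the parents of $m$, stay within $H$, and still meet all requirements of $v$. Since $m\notin Z$, Lemmas 2.1 and 2.3 show that this creates no dependence given $Z$.

Each replacement uses earlier nodes, so the process ends with all parents of $v$ in $\mathrm{An}_{H^*}(v)$. Conversely, each parent of $v$ in $H^*$ is an ancestor of $v$ in the new DAG, either because it lies in $Z$ or by Lemma 5.2(3). □

**Theorem 7.1.** *For every fixed $k$, Algorithm 2 decides Extension($k$) in time $2^\ell\,\ell!\,n^{O(1)}$.*

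*Proof.* There are at most $2^\ell\ell!$ iterations, each taking polynomial time. In the DAG of step 3, the set $A$ is ancestral and the coloring is separating. A positive answer is therefore correct.

Conversely, let $D$ be faithful with $(a\perp b\mid Z)_D$. By Lemmas 7.1, 5.3 and 7.2, we may assume that $D$ is a subgraph of a listed extension $H$ and has the ancestor relation of $H^*$. By Lemma 2.2, the set $A$ has a separating coloring in $D$.

Let $x\in A\setminus(Z\cup\{a,b\})$. A directed path from $x$ to its earliest descendant in $Z\cup\{a,b\}$ contains no node of $Z$ before its end. Its ends thus have equal colors, so the algorithm tries this coloring. In that iteration, step 3 deletes no edge of $D$. The resulting DAG lies between $D$ and $H$ and is faithful by Lemma 5.1. □

## 8 Discussion

We asked how far the recovery of causal structures from low-order CIs can be carried beyond the given order. Unless $\mathrm P=\mathrm{NP}$, the number of further independences of unrestricted order whose consistency can be decided in polynomial time is exactly one for $k\le1$ and zero for $k\ge2$. The threshold has a simple cause. A single node cannot separate an inner node of a path from both ends, which drives Lemma 6.2. Two nodes can, and this prevents the nodes $q_i$ of a switch from becoming parents of $v$.

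Two questions remain. The first is whether the factor $\ell!$ in Theorem 7.1 can be replaced by $2^{O(\ell)}$, which would match the lower bound. The second concerns practice. Theorem 7.1 allows a learning algorithm to identify, in polynomial time, all tests of any fixed order whose outcomes are determined by $\mathcal I$. However, it assumes complete and correct information up to order $k$. We have not studied how many tests this saves or how it behaves under statistical errors.
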